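# On the Number of Local Minimizers of Quartic and Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n$ we construct a quartic polynomial in $n$ variables, a sum of $n+1$ squares, with at least $p_n$ nondegenerate local minimizers. Here $p_n=2,5,12,29,70,\dots$ are the Pell numbers. The largest possible number of such minimizers therefore grows at an exponential rate between $1+\sqrt2$ and $3$. The best earlier lower bound known to us is $\sqrt5$. For degree $2m$ we obtain the rate $1/(2^{1/m}-1)$ and, if $m\ge5$, also $\lfloor(3m-7)/2\rfloor$. These lower bounds carry over to forms on the unit sphere.

In the opposite direction, we consider standard quadratic optimization problems with at most one negative eigenvalue on the tangent space of the simplex. Such a problem in $n$ variables has at most $((1+\sqrt5)/2)^n$ strict local minimizers, and its quartic formulation has at most $(1+\sqrt2)^n$. The exact growth rates remain open.

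**Key words:** local minimizers, penalty functions, quartic optimization, standard quadratic optimization, upper bound theorem

## 1. Introduction and Preliminaries

### 1.1. COUNTING LOCAL SOLUTIONS

Let $A$ be a symmetric $n\times n$ matrix, $e$ the vector of ones, and $\Delta=\{y\in\mathbb R^n: e^\top y=1,\ y\ge0\}$. The standard quadratic optimization problem (StQP) is

$$\min\{\varphi(y)=\tfrac12y^\top Ay:\ y\in\Delta\}.\tag{1}$$

Bomze and Palagi [3] substitute $y_i=x_i^2$ and obtain

$$\min\Big\{\tfrac12\sum_{i,j}a_{ij}x_i^2x_j^2:\ \|x\|=1\Big\}.\tag{2}$$

They treat (2) as a case of homogeneous optimization over the sphere, pass to an unconstrained polynomial penalty function, and run a local method from random starting points. We ask how many local solutions such a method may face.

Let $\nu_d(n)$ be the largest number of local minimizers with positive definite Hessian that a real polynomial of degree at most $d$ in $n$ variables can have. Bézout's theorem gives $\nu_d(n)\le(d-1)^n$. Adding polynomials in disjoint sets of variables gives $\nu_d(n+n')\ge\nu_d(n)\nu_d(n')$. Hence

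$$\gamma_d=\lim_{n\to\infty}\nu_d(n)^{1/n}$$

exists, and $m\le\gamma_{2m}\le2m-1$.

Earlier work mainly concerns few variables. Durfee et al. [6] study the plane. Shustin [13] constructs polynomials with prescribed critical points by Viro's method [17], and Bihan [2] treats the related question of counting components of real surfaces of large degree. Quartics in two variables with five local minimizers are known, and explicit ones have been posted on MathOverflow. They give $\gamma_4\ge\sqrt5\approx2.236$, the best bound we know of. For the sphere, Zhang et al. [18] exhibit quartic problems with $2^n$ local minimizers, and Lasserre [10] studies forms without spurious ones.

For (1), the supports of strict local minimizers form an antichain, so their number is at most $\binom n{\lfloor n/2\rfloor}$ [16]. Bomze, Schachinger and Ullrich [4] construct instances with about $1.4933^n$ of them.

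### 1.2. RESULTS AND METHODS

Our main result, Theorem 5, gives explicit quartics showing that

$$\gamma_4\ \ge\ 1+\sqrt2\approx2.414.$$

The construction is optimal for $n\le2$ among quartics that are bounded below. Its growth rate cannot be reached by adding such quartics in separate groups of at most three variables, however well they are chosen. Theorems 6 and 7 treat higher even degrees $d$. In particular, $\gamma_d\ge\frac34d-4$ for even $d\ge10$, whereas separate groups of at most two variables, with summands bounded below, give at most $d/\sqrt2$.

The idea is to let one sum of squares act as a penalty function for $n$ constrained problems at once. Each of these problems splits, in many different ways, into small independent problems. Two standard tools enter: the quadratic penalty trajectory [7], and the degeneration of a system of equations by scaling its monomials [14, 17]. What we add is their combination with an objective that separates in every region of the degeneration.

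Section 4 gives an upper bound for (1) and (2) when $A$ has at most one negative eigenvalue on $e^\perp$. This class is still NP-hard [19]. We show that it obeys the bound of McMullen's Upper Bound Theorem for polytopes [11], which is exponentially smaller than the antichain bound.

### 1.3. NONDEGENERATE MINIMIZERS

Consider a smooth problem $\min\{g(x):h_1(x)=\dots=h_k(x)=0\}$, with $k=0$ allowed. A KKT point is a *nondegenerate local minimizer* if the gradients $\nabla h_j$ are linearly independent there and the Hessian of the Lagrangian is positive definite on the tangent space. The Jacobian of the KKT system is then nonsingular.

This notion depends only on the restriction of $g$ to the feasible manifold. It is preserved by smooth changes of coordinates, by multiplying a constraint by a nonvanishing function, and by composing $g$ with a function that has positive derivative.

**LEMMA 1.** *Suppose that the data of a family of problems converge in $C^2$ near a nondegenerate local minimizer $\bar x$ of the limit problem. Then all problems sufficiently close to the limit have a nondegenerate local minimizer, and these points converge to $\bar x$.*

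*Proof.* The KKT systems converge in $C^1$, so a nonsingular solution persists. Linear independence and positive definiteness are open conditions. □

The following classical estimate will be used only for comparison.

**PROPOSITION 2.** *A polynomial of degree at most $2m$ in $n$ variables that is bounded below has at most $((2m-1)^n+1)/2$ nondegenerate local minimizers.*

*Proof.* Suppose it has $N$ of them. Add a small positive multiple of $\|x\|^{2m}$ and a small generic linear function. The result is a coercive Morse function with at least $N$ local minimizers. By the Morse inequalities [12], it has at least $N-1$ critical points of index one. Bézout's theorem gives $2N-1\le(2m-1)^n$. □

For quartics in one, two and three variables, the bounds are $2$, $5$ and $14$.

## 2. A Hierarchy of Penalty Terms

### 2.1. ONE PENALTY FUNCTION FOR SEVERAL PROBLEMS

For polynomials $Q_1,\dots,Q_{n+1}$ on $\mathbb R^n$ and $\varepsilon>0$, put

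$$f(x)=\sum_{j=1}^{n+1}\varepsilon^{j-1}Q_j(x)^2.\tag{3}$$

For $1\le k\le n$, consider the problem

$$\min\{Q_{k+1}(x)^2:\ Q_1(x)=\dots=Q_k(x)=0\}.\tag{$P_k$}$$

**PROPOSITION 3.** *Let $\bar x$ be a nondegenerate local minimizer of some $(P_k)$. For all small $\varepsilon>0$, the function (3) has a nondegenerate local minimizer $x(\varepsilon)$, and $x(\varepsilon)\to\bar x$ as $\varepsilon\to0$.*

*Proof.* Write

$$\varepsilon^{-k}f=g_\varepsilon+\sum_{j\le k}\varepsilon^{-(k+1-j)}Q_j^2,\qquad g_\varepsilon=\sum_{j>k}\varepsilon^{j-k-1}Q_j^2,$$

so that $g_0=Q_{k+1}^2$. Consider the system

$$\nabla g_\varepsilon(x)+\sum_{j\le k}\mu_j\nabla Q_j(x)=0,\qquad 2Q_j(x)=\varepsilon^{k+1-j}\mu_j\quad(j\le k).$$

At $\varepsilon=0$ this is the KKT system of $(P_k)$. The implicit function theorem gives a solution $(x(\varepsilon),\mu(\varepsilon))$ with $x(0)=\bar x$. For $\varepsilon>0$, eliminating $\mu$ shows that $x(\varepsilon)$ is a critical point of $f$. The Hessian of $\varepsilon^{-k}f$ there equals

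$$H_\varepsilon+2\sum_{j\le k}\varepsilon^{-(k+1-j)}\nabla Q_j\nabla Q_j^\top,\qquad H_\varepsilon=\nabla^2g_\varepsilon+\sum_{j\le k}\mu_j(\varepsilon)\nabla^2Q_j.\tag{4}$$

The matrix $H_0$ is positive definite on the tangent space. By Debreu's lemma [5], $H_0+\tau\sum_{j\le k}\nabla Q_j\nabla Q_j^\top$ is therefore positive definite at $\bar x$ for some $\tau>0$. By continuity, the same holds with $H_\varepsilon$ at $x(\varepsilon)$ for small $\varepsilon$. Once $2/\varepsilon\ge\tau$ and $\varepsilon\le1$, the Hessian in (4) is positive definite. □

### 2.2. SPLITTING INTO BLOCKS

Let $q$ be a form of degree $m$ in $u_0,\dots,u_n$. We obtain all the $Q_j$ from $q$ by scaling:

$$Q_j(x)=q(1,\ t^jx_1,\ t^{2j}x_2,\ \dots,\ t^{nj}x_n),\qquad t>1.\tag{5}$$

For $0\le i<l\le n$, let $q_{i,l}(u_i,\dots,u_l)$ be the form obtained by setting all other variables to zero. A *block problem of length $a$* is one of the problems

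$$\min\{z^2:\ q_{i,i+a}(1,v,z)=0,\ v\in\mathbb R^{a-1},\ z\in\mathbb R\},\qquad 0\le i\le n-a.\tag{6}$$

We call a point *good* if it is a nondegenerate local minimizer of (6) and all its coordinates are nonzero. For $a=1$, the good points are the simple nonzero real roots of $q_{i,i+1}(1,z)$.

**THEOREM 4.** *Suppose that the coefficient of $u_n^m$ in $q$ is nonzero, and that every block problem of length $a$ has at least $c_a\ge0$ good points. Let $t$ be sufficiently large and then $\varepsilon>0$ sufficiently small. Then the polynomial defined by (3) and (5) has at least*

$$\sum_{k=1}^n\ \sum_{\substack{a_1+\dots+a_k=n\\a_1,\dots,a_k\ge1}}c_{a_1}\cdots c_{a_k}\tag{7}$$

*nondegenerate local minimizers.*

*Proof.* Fix a composition $n=a_1+\dots+a_k$. Put $i_0=0$ and $i_j=a_1+\dots+a_j$. Let $\beta_l=j$ for $i_{j-1}<l\le i_j$, and substitute

$$x_i=t^{-(\beta_1+\dots+\beta_i)}\xi_i\quad(1\le i\le n),\qquad \xi_0=1.\tag{8}$$

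The argument of $q$ with index $i$ in (5) becomes $t^{E_j(i)}\xi_i$, where

$$E_j(i)=\sum_{l=1}^i(j-\beta_l).$$

Let $E_j^*=\max_iE_j(i)$. For $j\le k$, the increments $j-\beta_l$ are positive for $l\le i_{j-1}$, zero for $i_{j-1}<l\le i_j$, and negative afterwards. So the maximum is attained exactly for $i_{j-1}\le i\le i_j$. For $j=k+1$ all increments are positive, and the maximum is attained only at $i=n$.

Let $\kappa\ne0$ be the coefficient of $u_n^m$. By homogeneity, as $t\to\infty$ we have the coefficientwise limits

$$t^{-mE_j^*}Q_j\to q_{i_{j-1},i_j}(\xi_{i_{j-1}},\dots,\xi_{i_j})\quad(j\le k),\qquad t^{-mE_{k+1}^*}Q_{k+1}\to\kappa\xi_n^m.$$

Thus a rescaled form of $(P_k)$ converges to

$$\min\{\kappa^2\xi_n^{2m}:\ q_{i_{j-1},i_j}(\xi_{i_{j-1}},\dots,\xi_{i_j})=0,\ j=1,\dots,k\}.\tag{9}$$

On the set where all $\xi_i\ne0$, introduce the coordinates

$$(v^j,z_j)=(\xi_{i_{j-1}+1},\dots,\xi_{i_j})/\xi_{i_{j-1}},\qquad j=1,\dots,k.$$

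This is a diffeomorphism of that set onto itself. After division by $\xi_{i_{j-1}}^m$, the $j$th constraint reads $q_{i_{j-1},i_j}(1,v^j,z_j)=0$. Moreover, $\xi_n=z_1\cdots z_k$, so the logarithm of the objective is

$$\log\kappa^2+m\sum_{j=1}^k\log z_j^2.$$

Hence (9) separates into $k$ independent block problems. Choosing a good point in each gives at least $c_{a_1}\cdots c_{a_k}$ nondegenerate local minimizers of (9), all with nonzero coordinates. By Lemma 1, they yield distinct nondegenerate local minimizers of $(P_k)$ for all large $t$.

By (8), each of these points satisfies, with $x_0=1$,

$$\frac{\log|x_l/x_{l-1}|}{\log t}\to-\beta_l\qquad(1\le l\le n).$$

The sequence $(\beta_l)$ determines the composition, including $k$. So points obtained from different compositions are distinct for large $t$. Fix one $t$ that works for all compositions, and apply Proposition 3 to each of the finitely many points. □

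## 3. Polynomials with Many Local Minimizers

### 3.1. THE QUARTIC CASE

Define $p_0=1$, $p_1=2$ and $p_n=2p_{n-1}+p_{n-2}$, so that

$$p_n=\frac{(1+\sqrt2)^{n+1}-(1-\sqrt2)^{n+1}}{2\sqrt2}.$$

**THEOREM 5.** *Let $n\ge1$ and $x_0=1$. If $t$ is sufficiently large and then $\varepsilon>0$ is sufficiently small, the quartic*

$$f(x_1,\dots,x_n)=\sum_{j=1}^{n+1}\varepsilon^{j-1}\Big(\sum_{i=0}^nt^{2ij}x_i^2-4\sum_{i=0}^{n-1}t^{(2i+1)j}x_ix_{i+1}\Big)^2$$

*has at least $p_n$ nondegenerate local minimizers. In particular, $\gamma_4\ge1+\sqrt2$.*

*Proof.* This is the polynomial of Theorem 4 for $q=\sum_iu_i^2-4\sum_iu_iu_{i+1}$.

A block of length one has the equation $z^2-4z+1=0$, with simple roots $2\pm\sqrt3$. So we may take $c_1=2$.

A block of length two has the equation $1+v^2+z^2-4v-4vz=0$. With $w=v-2-2z$ it becomes

$$w^2=3z^2+8z+3.$$

Let $\bar z=-(4+\sqrt7)/3$, the smaller root of the right-hand side. Near $(w,z)=(0,\bar z)$ the curve is regular and given by

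$$z=\bar z-\frac{w^2}{2\sqrt7}+O(w^4).$$

Since $\bar z<0$, this point is a nondegenerate local minimizer of $z^2$. Also $v=2+2\bar z\ne0$ there. So we may take $c_2=1$.

Put $c_a=0$ for $a\ge3$. Distinguishing the last part of a composition shows that the sum (7) satisfies the recurrence defining $p_n$. □

By Proposition 2, the values $p_1=2$ and $p_2=5$ are optimal among quartics bounded below. The same proposition shows that a sum of such quartics in separate groups of at most three variables has at most $14^{n/3}$ nondegenerate local minimizers. This is exponentially smaller than $p_n$, because $(1+\sqrt2)^3=7+5\sqrt2>14$.

**EXAMPLE 1.** For $n=2$, the conic $Q_1=0$ is a hyperbola. One branch meets $Q_2=0$ in four points, which correspond to the composition $1+1$. On the other branch, $Q_2^2$ has a positive local minimum, which corresponds to the composition with the single part $2$. For $n=10$, Theorem 5 gives $5741$ local minimizers. Sums of univariate quartics give at most $1024$, and sums of bivariate quartics bounded below give at most $3125$.

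### 3.2. ARBITRARY EVEN DEGREE

For $m\ge2$ define

$$N_m(0)=1,\qquad N_m(n)=\sum_{a=1}^{\min\{m,n\}}\binom maN_m(n-a),\qquad \rho_m=\frac1{2^{1/m}-1}.$$

Then $N_2(n)=p_n$ and $\rho_2=1+\sqrt2$.

**THEOREM 6.** *For all $m\ge2$ and $n\ge1$, there is a sum of $n+1$ squares of polynomials of degree $m$ in $n$ variables with at least $N_m(n)\ge\rho_m^{\,n-m+1}$ nondegenerate local minimizers. In particular, $\gamma_{2m}\ge\rho_m$.*

*Proof.* We construct a form $q$ with $c_a=\binom ma$. Start from

$$q^0(u)=\prod_{r=1}^m\Big(\sum_{i=0}^nr^iu_i\Big).$$

Fix an interval $[i,i+a]\subseteq[0,n]$ with $a\le m$, and put $L_r=u_i+ru_{i+1}+\dots+r^au_{i+a}$. Then

$$q^0_{i,i+a}=(m!)^i\prod_{r=1}^mL_r.$$

For $a=1$ this gives $m$ simple nonzero roots.

Now let $a\ge2$. Set $u_i=1$ and identify $(v,z)$ with the polynomial $1+v_1s+\dots+v_{a-1}s^{a-1}+zs^a$. Its value at $s=r$ is $L_r$. For each $a$-element set $J\subseteq\{1,\dots,m\}$, let $\pi_J$ be the point corresponding to $\prod_{r\in J}(1-s/r)$. All coordinates of $\pi_J$ are nonzero, and $L_r(\pi_J)=0$ exactly when $r\in J$.

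Interpolation at the nodes $\{0\}\cup J$ shows that the $L_r$, $r\in J$, are affine coordinates. If $z_J$ is the last coordinate of $\pi_J$, it also gives

$$z=z_J+\sum_{r\in J}\lambda_rL_r,\qquad \lambda_r=\frac1{r\prod_{r'\in J\setminus\{r\}}(r-r')}\ne0.$$

In the coordinates $w_r=\lambda_rL_r/z_J$ we therefore have

$$z=z_J\Big(1+\sum_{r\in J}w_r\Big),\qquad q^0_{i,i+a}=U_J(w)\prod_{r\in J}w_r,\qquad U_J(0)\ne0.\tag{10}$$

The form $u_i^{a-1}u_{i+a}\prod_{r\notin J}L_r$ has degree $m$. It is nonzero at $\pi_J$ and vanishes at every other $\pi_{J'}$. Let $g^{i,a}$ be a signed sum of these forms over all $J$, with the signs chosen so that

$$g^{i,a}(\pi_J)/U_J(0)>0\qquad\text{for every }J.$$

For small $\delta>0$, define

$$q=q^0-\sum_{a=2}^{\min\{m,n\}}\delta^{m+1-a}\sum_{i=0}^{n-a}g^{i,a}.$$

Each $g^{i,a}$ is divisible by $u_iu_{i+a}$, so it vanishes on truncation to any interval that does not contain $[i,i+a]$. In particular, the blocks of length one and the coefficient of $u_n^m$ are those of $q^0$.

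On $[i,i+a]$, the only surviving perturbations are $g^{i,a}$ and those of proper subintervals. The latter carry higher powers of $\delta$. By (10), the block equation near $\pi_J$ thus has the form

$$\prod_{r\in J}w_r=\delta^{m+1-a}G(w,\delta),$$

where $G$ is smooth and $G_0=G(0,0)>0$.

Put $w=\theta\omega$ with $\theta=\delta^{(m+1-a)/a}$. By (10), minimizing $z^2$ is locally equivalent to

$$\min\Big\{\sum_{r\in J}\omega_r:\ \prod_{r\in J}\omega_r=G(\theta\omega,\delta)\Big\}.$$

As $\delta\to0$, the right-hand side converges locally in $C^2$ to the constant $G_0$. The limit problem has the nondegenerate minimizer $\omega_r=G_0^{1/a}$: in logarithmic coordinates, it minimizes a sum of exponentials on a hyperplane. By Lemma 1, for small $\delta$ the block problem has a good point near each of the $\binom ma$ points $\pi_J$.

Theorem 4 now gives $N_m(n)$ minimizers. Finally, $\sum_{a=1}^m\binom ma\rho_m^{-a}=1$, and $N_m(n)\ge1\ge\rho_m^{n-m+1}$ for $0\le n<m$. The stated estimate follows by induction. □

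Since $\rho_m>m/\log2-\frac12$, we have $\rho_m^2>2m^2-2m+1$ for every $m\ge2$. By Proposition 2, Theorem 6 thus exceeds the growth rate of all sums of bivariate polynomials of degree $2m$ that are bounded below. For large $m$, a different choice of blocks does better still.

**THEOREM 7.** *For all $m\ge5$ and $n\ge1$, there is a sum of $n+1$ squares of polynomials of degree $m$ in $n$ variables with at least*

$$(m-2)\Big\lfloor\frac{3m-7}2\Big\rfloor^{n-1}$$

*nondegenerate local minimizers. In particular, $\gamma_d\ge\frac34d-4$ for every even $d\ge10$.*

*Proof.* Put $s=m-2$, $b=\lfloor(s-1)/2\rfloor$ and $W(z)=\prod_{r=1}^s(z-r)$. In $(1,s)$, the polynomial $W$ has at least $b$ nondegenerate local minimizers and at least $b$ nondegenerate local maximizers.

For $1\le a\le n$, let $h_a$ be the form of degree $s$ with

$$h_a(1,v,z)=W(z)+\eta\sum_{l=1}^{a-1}W(v_l).$$

Fix $\eta>0$ small. For $v\in[1,s]^{a-1}$ and each root $r$ of $W$, the equation $h_a=0$ has a positive solution

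$$z=\zeta_r\Big(-\eta\sum_lW(v_l)\Big),$$

where $\zeta_r$ is the local inverse of $W$ at $r$. If $\zeta_r'<0$, choose every $v_l$ to be a local minimizer of $W$. If $\zeta_r'>0$, choose every $v_l$ to be a local maximizer. This gives at least $sb^{a-1}$ nondegenerate local minimizers of $z^2$, all with nonzero coordinates.

Now let

$$q=u_n^m+\sum_{0\le i<l\le n}M^{l-i}\,u_iu_l\,h_{l-i}(u_i,\dots,u_l).$$

As $M\to\infty$, we have $M^{-a}q_{i,i+a}\to u_iu_{i+a}h_a$. By Lemma 1, we may take $c_a=sb^{a-1}$ for large $M$. The sum (7) then equals

$$\sum_{k=1}^n\binom{n-1}{k-1}s^kb^{n-k}=s(s+b)^{n-1},$$

and $s+b=\lfloor(3m-7)/2\rfloor$. □

### 3.3. FORMS ON THE SPHERE

**COROLLARY 8.** *Some form of degree $2m$ in $n+1$ variables has at least $2\nu_{2m}(n)$ nondegenerate local minimizers on the unit sphere. In particular, some quartic form in $n+1$ variables has at least $2p_n$.*

*Proof.* Let $f$ attain $\nu_{2m}(n)$, and put $F(x_0,x)=x_0^{2m}f(x/(\eta x_0))$ with $\eta>0$. On each of the hemispheres $x_0>0$ and $x_0<0$, use the coordinate $\xi=x/(\eta x_0)$. Then

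$$F=\frac{f(\xi)}{(1+\eta^2\|\xi\|^2)^m}.$$

Let $\eta\to0$ and apply Lemma 1. □

Subtracting a large multiple of $(x_0^2+\|x\|^2)^m$ makes all these values negative. The points are then also local minimizers over the unit ball, the other homogeneous problem considered in [3].

## 4. StQPs with One Negative Direction

Throughout this section we assume that $A$ has at most one negative eigenvalue on $e^\perp$. Equivalently, there is $w\in\mathbb R^n$ such that

$$z^\top Az\ge0\qquad\text{whenever } e^\top z=w^\top z=0.\tag{11}$$

Let $\mathcal M$ be the set of strict local minimizers of (1), and let $S(y)=\{i:y_i>0\}$.

### 4.1. ORDERING THE LOCAL MINIMIZERS

At a vertex of a simple polytope, a generic linear function divides the edges into ascending and descending ones. The next lemma provides such a division at each $y\in\mathcal M$, although $y$ may lie inside a face.

**LEMMA 9.** *Under (11), the values $w^\top y$, $y\in\mathcal M$, are distinct. For each $y\in\mathcal M$, the complement of $S(y)$ can be partitioned into sets $U(y)$ and $D(y)$ such that, for all $y'\in\mathcal M$,*

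*(a) if $w^\top y'>w^\top y$, then $S(y')\cap U(y)\ne\emptyset$;*

*(b) if $w^\top y'<w^\top y$, then $S(y')\cap D(y)\ne\emptyset$.*

*Proof.* Let $S=S(y)$ and $Z=\{z\in e^\perp:z_i=0\text{ for all }i\notin S\}$. Since $y$ is a strict local minimizer on $y+Z$, the matrix $A$ is positive definite on $Z$.

Let $e^i$ denote the $i$th unit vector. For $i\notin S$, there is a unique $r^i\in e^i-y+Z$ with $z^\top Ar^i=0$ for all $z\in Z$. Put

$$U(y)=\{i\notin S:w^\top r^i>0\},\qquad D(y)=\{i\notin S:w^\top r^i\le0\}.$$

Let $y'\in\mathcal M$ with $y'\ne y$, and put $\delta=y'-y$. A convex function on a segment cannot have two strict local minimizers, so $\delta^\top A\delta<0$. Write

$$\delta=\sigma+\zeta,\qquad \sigma=\sum_{i\notin S}y_i'r^i.$$

Comparing the coordinates outside $S$ shows that $\zeta\in Z$. For $0\le\tau\le1$ it follows that

$$(\sigma+\tau\zeta)^\top A(\sigma+\tau\zeta)=\sigma^\top A\sigma+\tau^2\zeta^\top A\zeta\le\delta^\top A\delta<0.$$

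By (11), $w^\top(\sigma+\tau\zeta)$ never vanishes on this interval. Hence $w^\top\delta$ and

$$w^\top\sigma=\sum_{i\notin S}y_i'\,w^\top r^i$$

are nonzero and have the same sign. Since $y'\ge0$, all assertions follow. □

In particular, different points of $\mathcal M$ have different supports, so $\mathcal M$ is finite.

### 4.2. AN UPPER BOUND THEOREM

The counting that follows uses set pairs, as does the proof of the Upper Bound Theorem by Alon and Kalai [1]. The probabilistic argument is that of Tuza [15].

**THEOREM 10.** *Suppose that $A$ has at most one negative eigenvalue on $e^\perp$. Then for every $\theta\in(0,1)$,*

$$\sum_{y\in\mathcal M}(1-\theta^2)^{|S(y)|}\,\theta^{\,n-|S(y)|}\le1.\tag{12}$$

*Consequently, problem (1) has at most $((1+\sqrt5)/2)^n$ strict local minimizers, and problem (2) has at most $(1+\sqrt2)^n$.*

*Proof.* Form a random set $R\subseteq\{1,\dots,n\}$ by including each index independently with probability $1-\theta^2$. By Lemma 9(a), the events

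$$\{S(y)\subseteq R\ \text{ and }\ R\cap U(y)=\emptyset\},\qquad y\in\mathcal M,$$

are pairwise disjoint. Therefore

$$\sum_{y\in\mathcal M}(1-\theta^2)^{|S(y)|}\theta^{2|U(y)|}\le1.$$

By Lemma 9(b), the same holds with $D(y)$ in place of $U(y)$. Average the two inequalities and use $\theta^{2|U|}+\theta^{2|D|}\ge2\theta^{|U|+|D|}$. This gives (12).

For $\theta=(\sqrt5-1)/2$ we have $1-\theta^2=\theta$, so $|\mathcal M|\le\theta^{-n}$. For $\theta=\sqrt2-1$ we have $1-\theta^2=2\theta$, so

$$\sum_{y\in\mathcal M}2^{|S(y)|}\le(1+\sqrt2)^n.$$

The map $x\mapsto(x_1^2,\dots,x_n^2)$ from the sphere to $\Delta$ is continuous and open, and a point $y$ has exactly $2^{|S(y)|}$ preimages. So the strict local minimizers of (2) are precisely the preimages of $\mathcal M$, and the last sum counts them. □

For a fixed support size we use the skew Bollobás theorem of Frankl [8] and Kalai [9]. It concerns pairs of disjoint sets $(X_i,Y_i)$, $1\le i\le N$, with $|X_i|\le a$ and $|Y_i|\le b$. If $X_i\cap Y_j\ne\emptyset$ whenever $i<j$, then $N\le\binom{a+b}a$.

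**THEOREM 11.** *Suppose that $A$ has at most one negative eigenvalue on $e^\perp$. Let $1\le k<n$ and $\ell=n-k$. Then the number of strict local minimizers of (1) with support size $k$ is at most*

$$\binom{k+\lfloor\ell/2\rfloor}{k}+\binom{k+\lceil\ell/2\rceil-1}{k}.\tag{13}$$

*Proof.* Each such $y$ has $|U(y)|\le\lfloor\ell/2\rfloor$ or $|D(y)|\le\lceil\ell/2\rceil-1$. Order the points of the first kind by increasing $w^\top y$, and apply the quoted theorem to the pairs $(U(y),S(y))$. Order those of the second kind by decreasing $w^\top y$, and apply it to $(D(y),S(y))$. □

For $\ell\ge2$, the number (13) is the maximal number of vertices of an $\ell$-dimensional polytope with $n$ facets [11].

**EXAMPLE 2.** Let $a_{ij}=(i-j)^2$. On $e^\perp$ we have $z^\top Az=-2(\sum_iiz_i)^2$, so (11) holds. The value $\varphi(y)$ is the variance of the distribution $y$ on $\{1,\dots,n\}$. Hence all $n$ vertices of $\Delta$ are strict local minimizers, and (13) is attained for $k=1$.

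## 5. Concluding Remarks

We have not determined the growth rates. For quartics, the remaining gap is $1+\sqrt2\le\gamma_4\le3$. Theorem 7 shows that the construction of Theorem 6 is not optimal for large $m$, and we do not claim that the Pell numbers are optimal for $n\ge3$.

The quartics of Theorem 5 are not even in the individual variables. They therefore do not come from StQPs and do not improve the lower bound of [4] for (1).

The proof of Lemma 9 uses that a single hyperplane splits the cone of negative curvature into two parts. This fails with two negative eigenvalues, and we do not know whether (12) holds for every symmetric matrix $A$. If it does, no quartic formulation (2) can have a larger growth rate than the quartics constructed here.
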